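\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Lz}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Far Is Beyond Lazy?\\ Rotation Thresholds for Over-parameterized Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limits of lazy training are usually proved by linearizing the model. For tensors of order $l$ in dimension $d$, Wang, Wu, Lee, Ma and Ge showed that the linearized model needs $\Omega(d^{l-1})$ components to fit a rank-one target, while far fewer suffice if the components move freely. We ask how far they have to move. Let each of $m$ random components rotate by an angle of at most $\theta$, with no constraint on the coefficients. For $\theta$ between $(\log d)/\sqrt d$ and any constant below $45^\circ$, and $m$ up to order $d^{l-1}/\theta^2$, we determine the optimal error for every target within a constant factor. For rank one it is $\min(1,\theta^{-l}m^{-1/2})$, so any constant rotation removes the dimension from approximate decomposition. A logarithmic factor more components bring the error to zero. For exact decomposition, the $d^{l-1}$ barrier breaks precisely at $45^\circ$, and the dimension disappears precisely at $\arccos(1/\sqrt l)$. For $l=3$, the width needed in the three resulting ranges is $d^2$, $d$ and $O(1)$, up to a logarithm.
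\end{abstract}

\section{Introduction}

A wide network can often be trained while every neuron stays near its random initial value. This is the lazy regime (Jacot et al., 2018; Chizat et al., 2019). Its known weaknesses are mostly theorems about the linearization of the network. They say little about how much movement would overcome those weaknesses. We study this question for over-parameterized tensor decomposition.

The task is to fit a symmetric tensor $T^*$ of order $l\ge3$, dimension $d$ and rank $r$ by minimizing
\begin{equation}\label{eq:obj}
\frac12\Big\|\sum_{i=1}^m c_iu_i^{\otimes l}-T^*\Big\|_F^2
\end{equation}
over $c_i\in\R$ and $u_i\in\R^d$. Wang et al.\ (2020) described two extremes. If the model is linearized in the $u_i$, then $m=\Omega(d^{l-1})$ components are needed even for $r=1$. If the $u_i$ may move anywhere, then a modified gradient descent reaches error $\epsilon$ with $m=O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$.

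Our goal is to understand what lies between these extremes. We draw the initial directions independently, keep the true nonlinear model, and let each direction rotate by an angle of at most $\theta$. \emph{How many components are needed, as a function of $\theta$?} A lower bound for this problem applies to every training algorithm: with too few components, it must rotate one of them by more than $\theta$.

Approximate and exact decomposition have very different answers. For approximation, small rotations are already powerful. A rank-one target can be fitted to error $\epsilon$ with $O(\theta^{-2l}\epsilon^{-2})$ components in any dimension. We prove that no choice of rotations below $45^\circ$ does better until $m$ has order $d^{l-1}/\theta^2$, and we give a matching formula for every target.

For exact decomposition, low rank is of no help below $45^\circ$. The following table gives the width needed to fit a rank-one tensor exactly at a fixed angle $\theta$. Here $\tilde\Theta$ hides one factor of $\log d$.
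\begin{center}
\begin{tabular}{l|l|l}
angle & width & range when $l=3$\\ \hline
$1/2<\cos^2\theta<1$ & $\tilde\Theta(d^{l-1})$ & $0^\circ$ to $45^\circ$\\
$1/l<\cos^2\theta<1/(l-1)$ & $\tilde\Theta(d)$ & $45^\circ$ to about $54.7^\circ$\\
$\cos^2\theta<1/l$ & $\Theta(1)$ & above about $54.7^\circ$
\end{tabular}
\end{center}
For $l=3$ this covers every angle except the two thresholds. For $l\ge4$ there is a range between the first two rows. There we show that $O(d^{l-g}\log d)$ components suffice once $\cos^2\theta<1/g$, for each integer $2\le g<l$. Thus $45^\circ$ is the sharp end of the $d^{l-1}$ barrier at every order. We do not prove matching lower bounds inside this middle range.

\subsection{Related work}

\paragraph{Lower bounds for linearized models}
The closest result is Theorem 1 of Wang et al.\ (2020), which counts the dimension of the tangent space at initialization. Yehudai and Shamir (2019), Ghorbani et al.\ (2021) and Hsu et al.\ (2021) prove approximation lower bounds for random feature and tangent models. These arguments concern a linear space chosen without looking at the target. Our features may depend on the target, and our bounds allow each of them to rotate by a constant angle.

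\paragraph{Learning with small movements}
Bai and Lee (2020) showed that higher-order Taylor terms can be useful near initialization. Ba et al.\ (2022) and Damian et al.\ (2022) study one gradient step on the hidden layer followed by regression. Moniri et al.\ (2023) analyze this procedure when width, dimension and sample size are proportional. They find that a feature of degree $l$ emerges once neurons move by more than $m^{-1/(2l)}$. The mechanism and the scale of our upper bound for approximation are therefore anticipated by these works. We add a lower bound against all movements, up to width $d^{l-1}/\theta^2$, and the thresholds for exact decomposition.

\paragraph{Test tensors for random components}
Sums $\sum_i s_iu_i^{\otimes l}$ appear as approximate dual certificates in tensor decomposition (Ge and Ma, 2015; Kivva and Potechin, 2020). Bubeck et al.\ (2021) use them to fit random labels with Lipschitz constant of order $\sqrt{m/d^{l-1}}$, for $m$ close to $d^l$. Our proof starts from the same sum. The difficulty here is that the signs are chosen after the points are drawn. Smoothed analysis (Bhaskara et al., 2014) also proves robust independence of tensor products, but with the opposite order of play: an adversary picks the vectors, and then they are perturbed at random.

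\paragraph{Other ideas that we use}
The coordinate-by-coordinate coupling is the method of Marton (1986) and Talagrand (1996). Treating large and small inner products separately goes back to Friedman, Kahn and Szemer\'edi (1989). Our upper bounds use Maurey's sampling argument and the standard analysis of greedy approximation (Barron et al., 2008). At $\theta=0$ our error formula is a kernel ridge quantity of the kind studied by Bach (2017). Covering points by hyperplanes through matroid partition is an idea used by Nagel and Trok (2020).

\section{Notations}

The order $l\ge3$ and an angle $\theta_0\in(0,\pi/4)$ are fixed. The symbol $C$ and the constants in $O(\cdot),\Omega(\cdot),\Theta(\cdot)$ depend only on quantities declared fixed. The dimension $d$ is sufficiently large in terms of these quantities. We write $\angle(u,v)$ for the angle between two vectors and $\Pi_S$ for the orthogonal projection onto a subspace $S$.

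\paragraph{Tensors:} $\Sym^l$ is the space of symmetric tensors in $(\R^d)^{\otimes l}$, and $\mathrm{sym}$ is the projection onto it. The rank of a tensor is the least number of terms $c\,w^{\otimes l}$ that sum to it. We view $Q\in\Sym^l$ as a multilinear form and abbreviate $Q(x)=\ip{Q}{x^{\otimes l}}$. The vector obtained by leaving one argument free is $Q(x^{\otimes l-1},I)$.

\paragraph{Norms:} The spectral norm is $\|Q\|_\sigma=\max_{\|x\|=1}|Q(x)|$. Its dual on $\Sym^l$ is the nuclear norm $\|\cdot\|_*$. For a unit vector $u$, define
\[
M_\theta(Q,u)=\max\{|Q(v)|:\ v\in\Sph,\ \angle(u,v)\le\theta\},\qquad
\|Q\|_\theta^2=\E_{u\sim\mathrm{Unif}(\Sph)}\,M_\theta(Q,u)^2 .
\]

\section{Problem setup and challenges}

Let $U=(u_1,\dots,u_m)$ consist of independent uniform vectors on $\Sph$. For $0\le\theta\le\pi/2$, define
\[
\Lz_\theta(U)=\Big\{\sum_{i=1}^m c_iv_i^{\otimes l}:\ c\in\R^m,\ v_i\in\Sph,\ \angle(u_i,v_i)\le\theta\Big\},\qquad
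\err_\theta(T^*)=\inf_{T\in\Lz_\theta(U)}\|T-T^*\|_F .
\]
We call such a tuple $(v_i)$ a \emph{$\theta$-rotation} of $U$. Lengths can be absorbed into the coefficients, so the definition does not depend on the scale of initialization. It covers both parametrizations of Wang et al.\ (2020). A component that moves by a fraction $\rho<1$ of its length rotates by at most $\arcsin\rho$. The target $T^*$ is chosen independently of $U$.

Our lower bounds below $45^\circ$ hold in the range
\begin{equation}\label{eq:range}
\frac{\log d}{\sqrt d}\le\theta\le\theta_0,\qquad m\le\mu\,\frac{d^{l-1}}{\theta^2},
\end{equation}
where $\mu\in(0,1]$ is a sufficiently small constant depending on $l$ and $\theta_0$.

\subsection{Challenge 0: small rotations do not make the model linear}

The coefficients can cancel all the low-order Taylor terms. For any $u,w\in\R^d$ and $h>0$,
\begin{equation}\label{eq:fd}
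\sum_{j=0}^l(-1)^{l-j}\binom lj(u+jhw)^{\otimes l}=l!\,h^l\,w^{\otimes l}.
\end{equation}
So $l+1$ components with the same initial direction fit every rank-one tensor exactly, at any $\theta>0$. A lower bound must therefore use the randomness of $U$. Counting parameters is not enough.

\subsection{Challenge 1: the coefficients depend on the initialization}

To show that $\sum_ic_iv_i^{\otimes l}$ does not cancel, it is natural to pair it with $\sum_i\mathrm{sign}(c_i)u_i^{\otimes l}$. This test works for random signs. But if $l$ is odd and $c_i$ has the sign of $\ip{u_i}{e_1}$, the test has spectral norm $\Omega(md^{-l/2})$. It then becomes too sensitive to constant rotations once $m\gg d^{l/2}$. The magnitudes $|c_i|$ can also be very uneven, so we cannot discard even a few badly behaved components.

\subsection{Challenge 2: components can meet}

Two nearly orthogonal vectors can both reach their bisector once $\theta>\pi/4$. An argument based on linear independence must lose nothing in the angle if it is to reach this threshold. Beyond the threshold a different argument is needed.

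\section{Main results}

The optimal error is governed by the quantity
\[
K_{m,\theta}(T^*)=\max\big\{\ip{Q}{T^*}:\ Q\in\Sym^l,\ \|Q\|_F^2+m\|Q\|_\theta^2\le1\big\}.
\]

\begin{theorem}[Optimal error]\label{thm:err}
Let $T^*\in\Sym^l$. For all $m$ and $\theta$ we have $\E\,\err_\theta(T^*)^2\le2K_{m,\theta}(T^*)^2$. In the range \eqref{eq:range}, with probability at least $1-2/d$,
\[
\err_\theta(T^*)=\Omega\big(K_{m,\theta}(T^*)\big).
\]
If $\theta>0$ and $T^*$ has rank $r\le\theta^2d$, then
\begin{equation}\label{eq:nuc}
K_{m,\theta}(T^*)=\Theta\Big(\min_{T'\in\Sym^l}\Big\{\|T^*-T'\|_F+\frac{\|T'\|_*}{\theta^l\sqrt m}\Big\}\Big).
\end{equation}
\end{theorem}

For a low-rank target, limiting the rotation thus costs as much as a nuclear norm penalty of strength $\theta^{-l}m^{-1/2}$. For example, if $T^*=r^{-1/2}\sum_{j\le r}e_j^{\otimes l}$, the minimum in \eqref{eq:nuc} equals $\min(1,\theta^{-l}\sqrt{r/m})$. For rank one and constant accuracy, the required width is $\Theta(\theta^{-2l})$. This beats the linearized model as soon as $\theta\gg d^{-(l-1)/(2l)}$.

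The error decays slowly throughout the range \eqref{eq:range}, and then it vanishes.

\begin{theorem}[Exact decomposition below $45^\circ$]\label{thm:exact}
Let $(\log d)/\sqrt d\le\theta\le\theta_0$.
\begin{enumerate}
\item[(a)] Let $m\le\mu d^{l-1}/\theta^2$ and $T^*\ne0$. With probability at least $1-1/d$, we have $\err_\theta(T^*)=\Omega(\|T^*\|_F/\sqrt m)$, and in particular $T^*\notin\Lz_\theta(U)$.
\item[(b)] Let $m\ge Cd^{l-1}(\log d)/\theta^2$. With probability at least $1-1/d$, we have $\Lz_\theta(U)=\Sym^l$.
\end{enumerate}
\end{theorem}

Up to a logarithm, fitting one rank-one tensor exactly is as costly as fitting all tensors. With $m=o(d^{l-1})$ random components, any algorithm that drives \eqref{eq:obj} to zero must rotate some component by at least $45^\circ-o(1)$, with high probability. The next theorem shows that this angle cannot be increased.

\begin{theorem}[Exact decomposition at larger angles]\label{thm:large}
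Fix $\theta\in(0,\pi/2)$.
\begin{enumerate}
\item[(a)] Suppose $\cos^2\theta<1/g$ for an integer $2\le g\le l$, and let $r\le d$. Let $m\ge Crd^{l-g}\log d$ if $g<l$, and $m\ge Cr$ if $g=l$. With probability at least $1-2/d$, the set $\Lz_\theta(U)$ contains every tensor of rank at most $r$.
\item[(b)] Suppose $\cos^2\theta>1/l$. There is a constant $\mu'>0$ such that if $m\le\mu'd$ and $T^*\ne0$ has rank at most $\mu'd$, then $T^*\notin\Lz_\theta(U)$ with probability at least $1-1/d$.
\end{enumerate}
\end{theorem}

These results describe what can be represented. The dependence on $\theta$ and $m$ in \eqref{eq:nuc} is also attained by a simple polynomial-time procedure. It uses the vectors $T^*(u_i^{\otimes l-1},I)$, which are the directions of the gradients of \eqref{eq:obj} in the limit of small coefficients. For a rank-one target it is one gradient step of random signed length, followed by regression.

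\begin{quote}
\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $S$ be the span of the vectors $T^*(u_i^{\otimes l-1},I)$, $i\le m$.
\item For each $i$, independently draw a uniform unit vector $w_i\in S$ and a uniform $j_i\in\{0,\dots,l\}$. Set $u_i'=u_i+j_ihw_i$, where $h=(\sin\theta)/l$.
\item Output $T=\sum_ic_i(u_i')^{\otimes l}$, with $c$ chosen by least squares.
\end{enumerate}
\end{quote}

\begin{theorem}\label{thm:alg}
Let $T^*$ have rank at most $r$ and $\|T^*\|_F=1$. Let $m\ge r$ and $0<\theta<\pi/2$. Algorithm 1 outputs $T\in\Lz_\theta(U)$ with $\E\|T-T^*\|_F^2=O(r^l\theta^{-2l}/m)$.
\end{theorem}

Finally, the lower bound transfers to two-layer networks. Random features are known to approximate a single ReLU poorly (Yehudai and Shamir, 2019). The next result gives a lower bound that survives constant rotations of the features, with no restriction on the output weights.

\begin{corollary}\label{cor:relu}
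Fix $A\ge1$. Let $m\le d^A$ and $w\in\Sph$. With probability at least $1-2/d$, every $c\in\R^m$ and every $\theta_0$-rotation $(v_i)$ satisfy
\[
\E_{x\sim\mathcal N(0,I)}\Big(\sum_ic_i\,\mathrm{ReLU}(\ip{v_i}{x})-\mathrm{ReLU}(\ip wx)\Big)^2=\Omega\big((\log 2m)^{-3/2}\big).
\]
\end{corollary}

\section{Summary of our techniques}

This section states the main lemmas and explains how they fit together. Complete proofs are in the appendix. Put $\kappa=\frac12(\cos^l\theta_0-\sin^l\theta_0)$, which is positive because $\theta_0<\pi/4$. The central lemma says that no rotation makes random components cancel.

\begin{lemma}\label{lem:rigid}
In the range \eqref{eq:range}, with probability at least $1-d^{-2}$, every $c\in\R^m$ and every $\theta$-rotation $(v_i)$ satisfy
\[
\Big\|\sum_ic_iv_i^{\otimes l}\Big\|_F\ge\frac{\kappa\|c\|_1}{20\sqrt m}.
\]
\end{lemma}

If two independent initializations both fit $T^*$ well, then the difference of the two fits nearly cancels. Lemma~\ref{lem:rigid} therefore gives a bound for every target.

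\begin{lemma}\label{lem:coef}
Let $T^*\in\Sym^l$. In the range \eqref{eq:range}, with probability at least $1-1/d$, every $c\in\R^m$ and every $\theta$-rotation $(v_i)$ satisfy
\[
\Big\|\sum_ic_iv_i^{\otimes l}-T^*\Big\|_F\ge\frac{\kappa\|c\|_1}{30\sqrt m}.
\]
\end{lemma}

For a rank-one target, each $v_i^{\otimes l}$ has correlation $O(\theta^l)$ with $T^*$. A good fit then needs $\|c\|_1=\Omega(\theta^{-l})$, and Lemma~\ref{lem:coef} gives error $\Omega(\theta^{-l}m^{-1/2})$. The same reasoning proves the lower bound in Theorem~\ref{thm:err}.

\subsection{Proof sketch for Lemma~\ref{lem:rigid} - removing the dependence on the signs}

We first handle a small family of sign patterns. Call $s\in\{\pm1\}^m$ \emph{simple} if it consists of $n\ge0$ repetitions of $(+1,-1)$ followed by a constant sequence. There are at most $m+2$ simple patterns. For $Z=(z_1,\dots,z_m)\in(\Sph)^m$, define
\[
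Q_s=\sum_{j=1}^m s_j\big(z_j^{\otimes l}-\E_{z\sim\mathrm{Unif}(\Sph)}\,z^{\otimes l}\big).
\]

\begin{lemma}\label{lem:test}
Assume \eqref{eq:range}, and let the $z_j$ be independent and uniform. With probability at least $3/4$, every simple $s$ satisfies:
\begin{enumerate}
\item[(a)] $\|Q_s\|_F\le10\sqrt m$;
\item[(b)] $\|Q_s\|_\sigma\le C(1+\sqrt\mu/\theta)$, where $C$ does not depend on $\mu$;
\item[(c)] $s_iQ_s(v)\ge\kappa$ for every $i$ and every unit $v$ with $\angle(v,z_i)\le\theta$.
\end{enumerate}
\end{lemma}

In (c), the term $j=i$ contributes at least $\cos^l\theta$. The other terms with large inner products contribute at most about $\sin^l\theta$, by an approximate Bessel inequality. This is the source of the $45^\circ$ threshold.

Every sign pattern becomes simple after reordering. The order depends on $U$, however, so the reordered points are not independent. The next lemma shows that they can still be moved slightly so as to satisfy Lemma~\ref{lem:test}.

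\begin{lemma}\label{lem:couple}
Let $m\le d^l$, and let $\mathcal G\subseteq(\Sph)^m$ be a Borel set of uniform measure greater than $1/2$. With probability at least $1-d^{-2}$ over $U$, for every permutation $\pi$ there is $Z\in\mathcal G$ such that
\[
\sum_{i\le n}\angle(u_{\pi(i)},z_i)\le\Delta n\quad\text{for all }n\le m,
\]
where $\Delta=C(\log d)/\sqrt d$ and $C$ depends only on $l$.
\end{lemma}

The reason is that choosing the first $n$ points conveys only $O(n\log d)$ bits. Having the bound for all prefixes at once lets us handle uneven coefficients: we put the large ones first.

\subsection{Proof sketch for the upper bounds - constructing exact decompositions}

Greedy approximation reduces the error geometrically but does not make it zero. We reserve one batch of components whose small movements cover a ball of tensors. The other components then greedily move the center of this ball close to the origin. We need the conclusion at lower orders too.

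\begin{lemma}\label{lem:span}
Let $2\le k\le l$, $d^{-1/2}\le\theta\le\pi/2$ and $m\ge Cd^{k-1}(\log d)/\theta^2$. With probability at least $1-d^{-2}$, every tensor in $\Sym^k$ equals $\sum_ic_iv_i^{\otimes k}$ for some $c$ and some $\theta$-rotation $(v_i)$.
\end{lemma}

When $\cos^2\theta<1/g$, a group of $g$ components can reach its mean direction with some angle to spare. By the next lemma, the group can then act as one component in a problem of order $l-g+1$.

\begin{lemma}\label{lem:merge}
Let $2\le g\le l$ and $k=l-g+1$. Suppose $w^{\otimes k}=\sum_{i\le n}c_iv_i^{\otimes k}$ with all $v_i\ne0$. Then there are vectors $v_{i,0},\dots,v_{i,g-1}$, arbitrarily close to $v_i$, such that $w^{\otimes l}$ lies in the span of the $v_{i,j}^{\otimes l}$.
\end{lemma}

The remaining lower bound, Theorem~\ref{thm:large}(b), is algebraic. If $\cos^2\theta>1/l$, the rotated components split into $l$ linearly independent sets. This gives a product of $l$ linear forms that annihilates every component but not the target.

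\section{Conclusion}

We determined how the width of a tensor decomposition trades off against the rotation of its components below $45^\circ$. We also located the two angles at which exact decomposition first beats $d^{l-1}$ and first becomes independent of $d$. Three questions remain. The first is whether the exponent $l-g$ in Theorem~\ref{thm:large}(a) is optimal when $1/(g+1)<\cos^2\theta<1/g$ and $2\le g\le l-2$. We conjecture that it is, but our lower bound there is only $\Omega(d)$. The second is whether the logarithm in Theorem~\ref{thm:exact}(b) can be removed. The third is whether gradient descent, with a penalty on the distance from initialization, attains the error in Theorem~\ref{thm:err}.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Ba, J., Erdogdu, M., Suzuki, T., Wang, Z., Wu, D., and Yang, G. (2022). High-dimensional asymptotics of feature learning: how one gradient step improves the representation. \emph{NeurIPS}.
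\item Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR} 18.
\item Bai, Y. and Lee, J. D. (2020). Beyond linearization: on quadratic and higher-order approximation of wide neural networks. \emph{ICLR}.
\item Banach, S. (1938). \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7.
\item Barron, A., Cohen, A., Dahmen, W., and DeVore, R. (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36.
\item Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. \emph{STOC}.
\item Bubeck, S., Li, Y., and Nagaraj, D. (2021). A law of robustness for two-layers neural networks. \emph{COLT}. arXiv:2009.14444.
\item Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. \emph{NeurIPS}.
\item Damian, A., Lee, J. D., and Soltanolkotabi, M. (2022). Neural networks can learn representations with gradient descent. \emph{COLT}.
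\item Friedman, J., Kahn, J., and Szemer\'edi, E. (1989). On the second eigenvalue of random regular graphs. \emph{STOC}.
\item Ge, R., Lee, J. D., and Ma, T. (2018). Learning one-hidden-layer neural networks with landscape design. \emph{ICLR}.
\item Ge, R. and Ma, T. (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. \emph{RANDOM}.
\item Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49.
\item Horn, A. (1955). A characterization of unions of linearly independent sets. \emph{J. London Math. Soc.} 30.
\item Hsu, D., Sanford, C., Servedio, R., and Vlatakis-Gkaragkounis, E.-V. (2021). On the approximation power of two-layer networks of random ReLUs. \emph{COLT}.
\item Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}.
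\item Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. AMS.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32.
\item Moniri, B., Lee, D., Hassani, H., and Dobriban, E. (2023). A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891.
\item Nagel, U. and Trok, B. (2020). Segre's regularity bound for fat point schemes. \emph{Ann. Sc. Norm. Super. Pisa}.
\item Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
\item Rado, R. (1962). A combinatorial theorem on vector spaces. \emph{J. London Math. Soc.} 37.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
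\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Wang, X., Wu, C., Lee, J. D., Ma, T., and Ge, R. (2020). Beyond lazy training for over-parameterized tensor decomposition. \emph{NeurIPS}. arXiv:2010.11356.
\item Yehudai, G. and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}.
\end{list}}

\appendix

\section{Rotated Components Do Not Cancel}

We prove Lemmas~\ref{lem:test} and~\ref{lem:couple} first, and then deduce Lemmas~\ref{lem:rigid} and~\ref{lem:coef}. The standard facts that we use are stated in Appendix~\ref{app:tools}. Note that \eqref{eq:range} implies $m\le d^l/\log^2d$.

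\subsection{Test tensors for simple signs}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Choose a constant $\eta\in(0,\frac1{2l}]$ so small that $a_0=\cos\theta_0-\eta$ satisfies
\begin{equation}\label{eq:eta}
a_0^l-(1+\eta-a_0^2)^{l/2}-(6l+1)\eta\ge\kappa .
\end{equation}
This is possible because the left side tends to $2\kappa$ as $\eta\to0$. Let $\mathcal X$ be an $\eta$-net of $\Sph$ of size at most $(3/\eta)^d$. Put $\tau=d^{-2/5}$ and $J(x)=\{j:|\ip{z_j}{x}|>\tau\}$. No constant in this proof depends on $\mu$.

\paragraph{Frobenius norm.}
The tensors $X_j=z_j^{\otimes l}-\E z^{\otimes l}$ are independent and centered, and $\E\|X_j\|_F^2\le1$. For simple $s$,
\[
Q_s=\sum_{j\le2n}(-1)^{j+1}X_j\pm\sum_{j>2n}X_j .
\]
Apply Doob's maximal inequality to the squared norms of the partial sums, reading the second sum backwards. For each of the two sums, the probability that its norm exceeds $5\sqrt m$ for some $n$ is at most $1/25$. So (a) holds with probability at least $0.92$.

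\paragraph{Large inner products.}
Let $n_0=\lceil2/\tau^2\rceil$. There are $\exp(O(d^{4/5}\log d))$ sets $J$ of at most $n_0$ indices. Write the $z_j$ as normalized Gaussian vectors, and apply Lemma~\ref{tool:sphere}(d) with $t=d^{9/20}$ and a union bound. With probability $1-o(1)$, every such $J$ and every unit $x$ satisfy $\sum_{j\in J}\ip{z_j}{x}^2\le1+\eta$. Since $n_0\tau^2\ge2$, no $J(x)$ contains $n_0$ indices. Hence
\begin{equation}\label{eq:bessel}
\sum_{j\in J(x)}\ip{z_j}{x}^2\le1+\eta\qquad\text{for all }x\in\Sph .
\end{equation}
By Lemma~\ref{tool:sphere}(a), with probability $1-o(1)$ we also have $J(z_i)=\{i\}$ for all $i$.

\paragraph{Small inner products.}
Fix $s$ and a unit vector $x$. Let $\psi(t)=t^l\,\mathbf 1\{|t|\le\tau\}$ and $b=\E\ip zx^l$. The number $b$ is $O(d^{-l/2})$ and does not depend on $x$. Define
\[
D_s(x)=Q_s(x)-\sum_{j\in J(x)}s_j\ip{z_j}{x}^l=\sum_{j=1}^ms_j\big(\psi(\ip{z_j}{x})-b\big).
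\]
The variables $\psi(\ip{z_j}{x})$ are independent and bounded by $\tau^l$. Each has second moment $O(d^{-l})$ and mean within $2e^{-d^{1/5}/2}$ of $b$. By Bernstein's inequality, for $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:bern}
|D_s(x)|=O\big(\sqrt{\lambda m/d^l}+\lambda\tau^l\big).
\end{equation}
Take $\lambda$ to be a large constant times $d$, and note that $d\tau^l\le d^{-1/5}$ because $l\ge3$. By a union bound, with probability $1-o(1)$, all simple $s$ and all $x\in\mathcal X$ satisfy
\[
|D_s(x)|\le\xi:=C_1\big(\sqrt\mu/\theta+d^{-1/5}\big).
\]
Next condition on $z_i$, and apply \eqref{eq:bern} to the terms $j\ne i$ with $x=z_i$ and $\lambda=(2l+1)\log d$. The term $j=i$ has absolute value $|b|$. Since $m\le d^l/\log^2d$, with probability $1-o(1)$ we get $|D_s(z_i)|\le1/4$ for all $i$ and all simple $s$. Together with $J(z_i)=\{i\}$, this gives
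\begin{equation}\label{eq:center}
s_iQ_s(z_i)\ge3/4 .
\end{equation}
All the events above hold together with probability at least $3/4$. Assume that they do.

\paragraph{Spectral norm.}
By \eqref{eq:bessel}, $|Q_s(x)|\le2+\xi$ on $\mathcal X$. By Lemma~\ref{tool:banach}, $\|Q_s\|_\sigma\le2+\xi+l\eta\|Q_s\|_\sigma$. Hence $\|Q_s\|_\sigma\le4+2\xi$, which proves (b).

\paragraph{Values near $z_i$.}
Let $\angle(v,z_i)\le\theta$. If $\theta\le1/(32l)$, then \eqref{eq:center} and Lemma~\ref{tool:banach} give
\[
s_iQ_s(v)\ge\tfrac34-l\theta(4+2\xi)\ge\tfrac58-2lC_1\big(\sqrt\mu+d^{-1/5}\big)\ge\tfrac12\ge\kappa
\]
for small $\mu$. If $\theta>1/(32l)$, then $\xi\le\eta$ for small $\mu$, and so $\|Q_s\|_\sigma\le6$. Choose $x\in\mathcal X$ with $\|x-v\|\le\eta$, and let $a=\ip{z_i}{x}$. Then $a\ge a_0>\tau$, so $i\in J(x)$. By \eqref{eq:bessel},
\[
\sum_{j\in J(x)\setminus\{i\}}|\ip{z_j}{x}|^l\le(1+\eta-a^2)^{l/2}.
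\]
Therefore $s_iQ_s(v)\ge a^l-(1+\eta-a^2)^{l/2}-\eta-6l\eta$. This is increasing in $a$, so it is at least $\kappa$ by \eqref{eq:eta}.
\end{proof}

\subsection{Reordering the initialization}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $\omega$ be the uniform measure on $\Sph$. By inner regularity we may assume that $\mathcal G$ is compact. Let $\mathcal G^+$ be the compact set of tuples $Y$ for which some $Z\in\mathcal G$ satisfies $\sum_{i\le n}\angle(y_i,z_i)\le\Delta n$ for all $n$. Let $\mathcal B$ be the event that some reordering of $U$ lies outside $\mathcal G^+$. Suppose for contradiction that $\Pr[\mathcal B]>d^{-2}$.

Draw $U$ conditioned on $\mathcal B$. Let $Y$ be its first reordering outside $\mathcal G^+$, in a fixed enumeration of the permutations. The tuple $(y_1,\dots,y_n)$ is one of at most $m^n$ tuples of distinct entries of $U$. Before conditioning, each of these has law $\omega^{\otimes n}$. So $(y_1,\dots,y_n)$ has density at most $d^2m^n$ with respect to $\omega^{\otimes n}$. Let $\nu_i$ be the conditional law of $y_i$ given $y_1,\dots,y_{i-1}$. By the chain rule for relative entropy, for every $n$,
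\[
\sum_{i\le n}\E\,\mathrm{KL}(\nu_i\|\omega)\le\log(d^2m^n)\le(l+2)\,n\log d .
\]

Now generate the pairs $(y_i,z_i)$ in order. Given the earlier pairs, draw $(y_i,z_i)$ from a coupling of $\nu_i$ and $\omega$ that minimizes $\E\angle(y_i,z_i)^2$. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Then $Y$ has the law described above, and $Z$ has law $\omega^{\otimes m}$. Put $A_n=\frac1n\sum_{i\le n}\angle(y_i,z_i)^2$. By Lemma~\ref{tool:transport}, $\E A_n=O((\log d)/d)$ for every $n$.

Every $n\le m$ satisfies $n\le n'\le2n$ for some $n'\le m$ that is a power of two or equals $m$. Then $A_n\le2A_{n'}$. There are $O(\log d)$ such $n'$, so $\E\max_nA_n=O((\log d)^2/d)$. By Markov's inequality, $\max_nA_n\le\Delta^2$ with probability at least $1/2$. Also $Z\in\mathcal G$ with probability greater than $1/2$. So both events occur with positive probability. When they do, the Cauchy--Schwarz inequality gives $Y\in\mathcal G^+$. This contradicts the definition of $Y$.
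\end{proof}

\subsection{Arbitrary coefficients and arbitrary targets}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $\mathcal G$ be the set of $Z$ satisfying the conclusions of Lemma~\ref{lem:test}. Assume that $U$ satisfies the conclusion of Lemma~\ref{lem:couple} for this set. Let $c$ and $(v_i)$ be given.

List the indices with $c_i\ge0$ in order of decreasing $|c_i|$, and do the same for the indices with $c_i<0$. Take pairs consisting of one index from each list until a list runs out, and then append the rest. Relabel the components in this order. Now $c_i=s_i|c_i|$ for a simple pattern $s$, and the $k$-th member of either list has position at most $2k$.

Let $Z\in\mathcal G$ be the tuple provided for this order, and put $\delta_i=\angle(u_i,z_i)$. The sum of $\delta_i$ over the first $k$ members of either list is at most $2k\Delta$. The weights $|c_i|$ decrease along each list, so summation by parts gives
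\[
\sum_i|c_i|\delta_i\le2\Delta\|c\|_1 .
\]
Since $\angle(v_i,z_i)\le\theta+\delta_i$, the vector $v_i$ is within distance $\delta_i$ of a unit vector whose angle to $z_i$ is at most $\theta$. Lemmas~\ref{lem:test}(c) and~\ref{tool:banach} give $s_iQ_s(v_i)\ge\kappa-l\|Q_s\|_\sigma\delta_i$. Hence
\[
\Big\langle Q_s,\sum_ic_iv_i^{\otimes l}\Big\rangle\ge\big(\kappa-2l\Delta\|Q_s\|_\sigma\big)\|c\|_1 .
\]
By Lemma~\ref{lem:test}(b) and $\theta\ge(\log d)/\sqrt d$, we have $\Delta\|Q_s\|_\sigma=O((\log d)/\sqrt d+\sqrt\mu)$. For small $\mu$ the right side above is thus at least $\kappa\|c\|_1/2$. Dividing by $\|Q_s\|_F\le10\sqrt m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Halve $\mu$, so that Lemma~\ref{lem:rigid} applies to $2m$ components. Let $p$ be the probability that the claimed bound fails for some coefficients and rotation. With probability $p^2$ it fails for both of two independent initializations, say at $(c,v)$ and $(c',v')$. In that case the triangle inequality gives
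\[
\Big\|\sum_ic_iv_i^{\otimes l}-\sum_ic_i'(v_i')^{\otimes l}\Big\|_F<\frac{\kappa(\|c\|_1+\|c'\|_1)}{30\sqrt m}\le\frac{\kappa(\|c\|_1+\|c'\|_1)}{20\sqrt{2m}} .
\]
By Lemma~\ref{lem:rigid}, $p^2\le d^{-2}$.
\end{proof}

\section{Detailed Proofs for Approximate Decomposition}

We begin by comparing $M_\theta$ with the Taylor coefficients of $Q$.

\begin{lemma}\label{lem:cap}
Let $2\le k\le l$, $Q\in\Sym^k$, $u\in\Sph$ and $0<\theta\le\pi/2$. Then:
\begin{enumerate}
\item[(a)] $M_{2\theta}(Q,u)=O(M_\theta(Q,u))$ if $\theta\le\pi/4$;
\item[(b)] $\|Q\|_\theta=\Omega(\theta^k\|Q\|_\sigma)$;
\item[(c)] $\E_u\|Q(u^{\otimes k-1},I)\|^2=\Omega(d^{1-k}\|Q\|_F^2)$ and $\|Q\|_\theta^2=\Omega(\theta^2d^{1-k}\|Q\|_F^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le j\le k$, let $N_j=\max_{\|w\|=1}|Q(u^{\otimes k-j},w^{\otimes j})|$. We claim that $M_\theta(Q,u)=\Theta(\max_j\theta^jN_j)$.

Every unit $v$ with $\angle(u,v)\le\theta$ has the form $u+tw$ with $\|w\|=1$ and $0\le t\le\theta$. The binomial expansion gives the upper bound. Conversely, let $\|w\|=1$ and $|t|\le1$. The vector $u+\frac t2(\sin\theta)w$ has norm at most $2$ and angle at most $\theta$ with $u$. So the polynomial $t\mapsto Q(u+\frac t2(\sin\theta)w)$ is bounded by $2^kM_\theta(Q,u)$ on $[-1,1]$. Its degree is at most $k$, so its coefficients are $O(M_\theta(Q,u))$. This gives the lower bound.

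Part (a) follows from the claim. Part (b) follows because $N_k=\|Q\|_\sigma$. For (c), apply Lemma~\ref{tool:moment} to the $d$ slices of $Q$ and add the results. Then use $N_1=\|Q(u^{\otimes k-1},I)\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
Write $K=K_{m,\theta}(T^*)$. We may assume $T^*\ne0$, so that $K>0$.

\paragraph{Upper bound.}
Choose the $v_t$ in order. Let $R_t$ be the residual of $T^*$ after orthogonal projection onto the span of $v_1^{\otimes l},\dots,v_t^{\otimes l}$. Let $v_{t+1}$ attain the maximum in $M_\theta(R_t,u_{t+1})$. Put $q_t=\|R_t\|_F^2=\ip{R_t}{T^*}$. We have $q_{t+1}\le q_t-R_t(v_{t+1})^2$, and $u_{t+1}$ is independent of $R_t$. Hence
\[
\E[q_{t+1}\mid u_1,\dots,u_t]\le q_t-\|R_t\|_\theta^2 .
\]
The definition of $K$ gives $q_t^2\le K^2(q_t+m\|R_t\|_\theta^2)$. By Jensen's inequality, the nonincreasing sequence $a_t=\E q_t$ satisfies
\[
a_{t+1}\le a_t-\frac{a_t^2-K^2a_t}{mK^2}.
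\]
Suppose $a_m>2K^2$. Then $a_{t+1}\le a_t-a_t^2/(2mK^2)$ for all $t<m$, and so $1/a_{t+1}\ge1/a_t+1/(2mK^2)$. Summing gives $a_m\le2K^2$, a contradiction.

\paragraph{Lower bound.}
Let $Q$ attain the maximum defining $K$. By Markov's inequality, the set $\{u:M_\theta(Q,u)\le2\|Q\|_\theta\}$ has measure at least $3/4$. By Lemma~\ref{tool:sphere}(c), all the $u_i$ lie within angle $\theta$ of this set, except with probability $me^{-(\log d)^2/4}\le1/d$. Every $v_i$ in a $\theta$-rotation then lies within angle $2\theta$ of the set. Lemma~\ref{lem:cap}(a) gives $|Q(v_i)|=O(\|Q\|_\theta)=O(m^{-1/2})$. Assume also the event in Lemma~\ref{lem:coef}. For $T=\sum_ic_iv_i^{\otimes l}$ we obtain
\[
K=\ip{Q}{T^*-T}+\sum_ic_iQ(v_i)\le\|T-T^*\|_F+O\big(\|c\|_1/\sqrt m\big)=O(\|T-T^*\|_F).
\]

\paragraph{Low-rank targets.}
Let $\lambda=\theta^{-l}m^{-1/2}$. By norm duality, the minimum in \eqref{eq:nuc} equals
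\[
K'=\max\{\ip{Q}{T^*}:\ \|Q\|_F\le1,\ \|Q\|_\sigma\le\lambda\}.
\]
Lemma~\ref{lem:cap}(b) gives $K=O(K')$. For the reverse bound, let $S$ be the span of the components of $T^*$, and let $Q$ attain $K'$. Projecting $Q$ onto $S^{\otimes l}$ preserves $\ip Q{T^*}$ and increases neither norm, so we may assume $Q\in S^{\otimes l}$. Then $M_\theta(Q,u)\le\lambda(\theta+\|\Pi_Su\|)^l$. By Lemma~\ref{tool:sphere}(b) and $r\le\theta^2d$, we get $\|Q\|_\theta=O(\lambda\theta^l)=O(m^{-1/2})$. So $K'=O(K)$.

The example $T^*=r^{-1/2}\sum_{j\le r}e_j^{\otimes l}$ has $\|T^*\|_*\le\sqrt r$ and $\|T^*\|_\sigma=r^{-1/2}$. Thus $K'\le\min(1,\lambda\sqrt r)$, and $Q=\min(1,\lambda\sqrt r)\,T^*$ gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $S^*$ be the span of $T^*(x^{\otimes l-1},I)$ over all $x$. Then $\dim S^*\le r$ and $T^*\in(S^*)^{\otimes l}$. For a proper subspace of $S^*$, the vectors $x$ mapped into it form a proper algebraic cone, which has measure zero on the sphere. So the first $\dim S^*$ vectors in Step 1 are almost surely linearly independent, and $S=S^*$.

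Each component moves by at most $\sin\theta$, so $T\in\Lz_\theta(U)$. Let $w$ be a uniform unit vector in $S$. Consider the operator $\Sigma Q=\E[Q(w)w^{\otimes l}]$ on symmetric tensors in $S^{\otimes l}$. By Lemma~\ref{tool:moment}, its least eigenvalue is $\Omega(r^{-l})$. So $Q=\Sigma^{-1}T^*$ satisfies $\E\,Q(w)^2=\ip{T^*}{\Sigma^{-1}T^*}=O(r^l)$. Consider the coefficients
\[
c_i=\frac{l+1}{m\,l!\,h^l}\,(-1)^{l-j_i}\binom l{j_i}\,Q(w_i).
\]
By \eqref{eq:fd}, the independent tensors $c_i(u_i')^{\otimes l}$ have mean $T^*/m$. Each has expected squared norm $O(r^l\theta^{-2l}/m^2)$. Their sum therefore has the claimed mean squared error, and least squares does at least as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Call the loss $L$, and assume $L\le1$. The Hermite expansion (see Ge et al., 2018) gives
\[
L=\sum_{k\ge0}\beta_k^2\Big\|\sum_ic_iv_i^{\otimes k}-w^{\otimes k}\Big\|_F^2,\qquad
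\beta_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}=\Theta(k^{-5/2})\ \text{ for even }k\ge2 .
\]
Apply Lemma~\ref{lem:coef} at an even order $l\ge A+2$, for which \eqref{eq:range} holds. The term $k=l$ then gives $\|c\|_1=O(\sqrt m)$. By Lemma~\ref{tool:sphere}(a), with probability at least $1-1/d$, all $i$ satisfy $|\ip{v_i}{w}|\le|\ip{u_i}{w}|+\sin\theta_0\le3/4$. So $|\sum_ic_i\ip{v_i}{w}^k|\le1/2$ for $k\ge C\log2m$. For these $k$, pairing with $w^{\otimes k}$ shows that the $k$-th tensor above has norm at least $1/2$. Summing $\beta_k^2/4$ over them proves the bound.
\end{proof}

\section{Detailed Proofs for Exact Decomposition}

\subsection{Angles below $45^\circ$}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Reserve the first $n=\lceil C_2d^{k-1}\log d\rceil$ components, where $C_2$ is a large constant. For $\delta=(\delta_1,\dots,\delta_n)\in\R^{dn}$, let $F(\delta)=\sum_{i\le n}(u_i+\delta_i)^{\otimes k}$. Let $D$ be the derivative of $F$ at $0$. For $Q\in\Sym^k$,
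\[
\|D^\top Q\|^2=k^2\sum_{i\le n}\|Q(u_i^{\otimes k-1},I)\|^2 .
\]
Each summand is a quadratic form in $Q$ with values between $0$ and $\|Q\|_F^2$. By Lemma~\ref{lem:cap}(c) and the matrix Chernoff bound, $DD^\top\succeq I$ on $\Sym^k$ with probability at least $1-d^{-2}/2$. Then $D$ has a right inverse $D^+$ of norm at most $1$.

For $\|\delta\|\le1$, expanding the products gives $\|F(\delta)-F(0)-D\delta\|_F\le2^k\|\delta\|^2$. Let $\rho=\min(\sin\theta,2^{-k-1})$, and let $X\in\Sym^k$ satisfy $\|X\|_F\le\rho/2$. The continuous map
\[
Y\mapsto X-\big(F(D^+Y)-F(0)-Y\big)
\]
sends the ball of radius $\rho$ in $\Sym^k$ into itself. By Brouwer's theorem it has a fixed point $Y$. Then $F(D^+Y)=F(0)+X$, and each component has moved by at most $\rho\le\sin\theta$. So the reserved components represent every tensor within distance $\rho/2$ of $F(0)$.

Use the other components to approximate $R_0=-F(0)$. Let $v$ attain $M_\theta(R_t,u_{n+t+1})$, and set $R_{t+1}=R_t-R_t(v)v^{\otimes k}$. Then $\|R_{t+1}\|_F^2=\|R_t\|_F^2-R_t(v)^2$. By Lemma~\ref{lem:cap}(c),
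\[
\E\|R_t\|_F^2\le\big(1-\Omega(\theta^2d^{1-k})\big)^tn^2 .
\]
Both $n$ and $1/\rho$ are at most polynomial in $d$. So for some $t=O(d^{k-1}(\log d)/\theta^2)$, we have $\|R_t\|_F\le\rho/4$ with probability at least $1-d^{-2}/2$. These components represent $-F(0)-R_t$. Together, the two batches represent every tensor of norm at most $\rho/4$. Rescaling the coefficients gives all of $\Sym^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (b) is Lemma~\ref{lem:span} with $k=l$. For (a), let $T=\sum_ic_iv_i^{\otimes l}$ satisfy $\|T-T^*\|_F\le\|T^*\|_F/2$, since otherwise there is nothing to prove. Then $\|c\|_1\ge\|T\|_F\ge\|T^*\|_F/2$, and Lemma~\ref{lem:coef} gives the bound.
\end{proof}

\subsection{Larger angles}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Choose $y$ with $\ip y{v_i}\ne0$ for all $i$. Define the linear maps $A_tx=x+t\ip yxw$, and let
\[
\Phi(t)=\sum_ic_i\ip y{v_i}^{1-g}(A_tv_i)^{\otimes l}.
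\]
Applying $A_t^{\otimes k}$ to the hypothesis gives $\sum_ic_i(A_tv_i)^{\otimes k}=(1+t\ip yw)^kw^{\otimes k}$. Therefore
\[
\Phi^{(g-1)}(t)=\frac{l!}{k!}\,\mathrm{sym}\Big(w^{\otimes g-1}\otimes\sum_ic_i(A_tv_i)^{\otimes k}\Big)=\frac{l!}{k!}\,(1+t\ip yw)^k\,w^{\otimes l}.
\]
For every sufficiently small $h>0$, the finite difference
\[
\sum_{j=0}^{g-1}(-1)^{g-1-j}\binom{g-1}j\Phi(jh)=\int_{[0,h]^{g-1}}\Phi^{(g-1)}(t_1+\dots+t_{g-1})\,dt
\]
is thus a positive multiple of $w^{\otimes l}$. Take $v_{i,j}=A_{jh}v_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(a)]
Let $k=l-g+1$ and $\gamma=\frac13(\theta-\arccos(1/\sqrt g))>0$. Form $r$ blocks, each consisting of $n$ groups of $g$ components, and give any other components coefficient zero. If $k\ge2$, let $n=O(d^{k-1}\log d)$ be the width required by Lemma~\ref{lem:span} at order $k$ and angle $\gamma$. If $k=1$, let $n=\lceil9/\sin^2\gamma\rceil$. It suffices to show that each block represents $w^{\otimes l}$ for every unit $w$.

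With probability at least $1-1/d$, all pairwise inner products of the components in use are at most $d^{-1/3}$ in absolute value. Let $\bar u_i$ be the normalized sum of the $i$-th group. Each member of this group then has inner product $1/\sqrt g+o(1)$ with $\bar u_i$, so its angle with $\bar u_i$ is at most $\theta-2\gamma$.

We claim that in each block, for every unit $w$, we can write $w^{\otimes k}=\sum_{i\le n}c_iv_i^{\otimes k}$ with $\angle(\bar u_i,v_i)\le\gamma$. The $\bar u_i$ are independent and uniform, by rotation invariance. So for $k\ge2$, Lemma~\ref{lem:span} gives the claim for all blocks, except with probability $rd^{-2}\le1/d$. For $k=1$, take
\[
v_i=\bar u_i+\frac1n\Big(w-\sum_{j\le n}\bar u_j\Big).
\]
These vectors sum to $w$. Since $n$ is constant, near-orthogonality gives $\|\sum_j\bar u_j\|\le2\sqrt n$. Hence $\|v_i-\bar u_i\|\le3/\sqrt n\le\sin\gamma$, which proves the claim.

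Now apply Lemma~\ref{lem:merge} with $\angle(v_{i,j},v_i)\le\gamma$, and move the $g$ members of group $i$ to the directions $v_{i,0},\dots,v_{i,g-1}$. Each rotates by at most $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(b)]
Choose $\mu'$ so small that $\zeta=2\sqrt{\mu'}$ satisfies $\zeta<\cos\theta$ and $(1+\zeta)^2\le l(\cos\theta-\zeta)^2$. Let $S$ be the span of the components of $T^*$, and view $U$ as a $d\times m$ matrix. By Lemma~\ref{tool:sphere}(d), with probability $1-e^{-\Omega(d)}$ we have $\|U\|\le1+\zeta$ and $\|\Pi_Su_i\|\le\zeta$ for all $i$.

Let $(v_i)$ be a $\theta$-rotation, and put $b_i=\Pi_{S^\perp}v_i$. Then $\|b_i\|\le1$ and $\ip{u_i}{b_i}\ge\cos\theta-\zeta$. For a set $J$ of indices, let $W=\mathrm{span}\{b_i:i\in J\}$. We have
\[
|J|(\cos\theta-\zeta)^2\le\sum_{i\in J}\|\Pi_Wu_i\|^2\le\|\Pi_WU\|_F^2\le(1+\zeta)^2\dim W .
\]
So $|J|\le l\dim W$. By Lemma~\ref{tool:rado}, the indices split into sets $J_1,\dots,J_l$ such that $(b_i)_{i\in J_j}$ is linearly independent for each $j$.

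Choose $w\in S$ with $T^*(w)\ne0$. By linear independence, for each $j$ there is $y_j\in S^\perp$ with $\ip{y_j}{b_i}=-\ip w{v_i}$ for all $i\in J_j$. This means that $\ip{w+y_j}{v_i}=0$ for $i\in J_j$. Hence the tensor $(w+y_1)\otimes\dots\otimes(w+y_l)$ is orthogonal to every $v_i^{\otimes l}$. Its inner product with $T^*$ is $T^*(w)\ne0$. So $T^*$ is not in the span of the $v_i^{\otimes l}$.
\end{proof}

\section{Tools}\label{app:tools}

\subsection{Symmetric tensors}

\begin{lemma}[Banach, 1938]\label{tool:banach}
For $Q\in\Sym^l$ and unit vectors $x_1,\dots,x_l$, we have $|Q(x_1,\dots,x_l)|\le\|Q\|_\sigma$. Consequently $|Q(x)-Q(y)|\le l\|Q\|_\sigma\|x-y\|$ for unit vectors $x,y$.
\end{lemma}

\begin{lemma}[Lemma 10 in Wang et al., 2020]\label{tool:moment}
Let $Q$ be a symmetric tensor of order $k$ on $\R^n$, and let $u$ be a uniform unit vector in $\R^n$. Then
\[
\E\,Q(u)^2\ge\frac{k!}{n(n+2)\cdots(n+2k-2)}\,\|Q\|_F^2 .
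\]
\end{lemma}

\subsection{Concentration and transportation}

\begin{lemma}[see Ledoux, 2001; Vershynin, 2012]\label{tool:sphere}
Let $u$ be uniform on $\Sph$, and let $t>0$.
\begin{enumerate}
\item[(a)] For a unit vector $x$, $\Pr[|\ip ux|\ge t]\le2e^{-dt^2/2}$.
\item[(b)] If $\dim S=r$, then $\E\|\Pi_Su\|^{2k}=\prod_{j=0}^{k-1}\frac{r+2j}{d+2j}$.
\item[(c)] If $A\subseteq\Sph$ has measure at least $1/2$, then $\Pr[\angle(u,A)>t]\le e^{-(d-2)t^2/2}$.
\item[(d)] An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. A standard Gaussian vector in $\R^d$ has norm below $\sqrt d-1-t$ with probability at most $e^{-t^2/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bernstein and matrix Chernoff bounds; see Tropp, 2012]
If $X_j$ are independent centered variables with $|X_j|\le b$ and total variance at most $V$, then
\[
\Pr\Big[\Big|\sum_jX_j\Big|>\sqrt{2V\lambda}+b\lambda\Big]\le2e^{-\lambda}.
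\]
If $X_j$ are independent $N\times N$ matrices with $0\preceq X_j\preceq I$ and $\sum_j\E X_j\succeq\nu I$, then
\[
\Pr\Big[\lambda_{\min}\Big(\sum_jX_j\Big)\le\nu/2\Big]\le Ne^{-\nu/8}.
\]
\end{lemma}

\begin{lemma}[Otto and Villani, 2000, for the sphere]\label{tool:transport}
Let $\omega$ be the uniform measure on $\Sph$, where $d\ge3$. Every probability measure $\nu$ on $\Sph$ has a coupling $(y,z)$ with $\omega$ such that
\[
\E\angle(y,z)^2\le\frac2{d-2}\,\mathrm{KL}(\nu\|\omega).
\]
\end{lemma}

\subsection{Partition into independent sets}

\begin{lemma}[Horn, 1955; Rado, 1962]\label{tool:rado}
A finite family of vectors $(b_i)$ can be partitioned into $l$ linearly independent subfamilies, some possibly empty, if and only if $|J|\le l\dim\mathrm{span}\{b_i:i\in J\}$ for every set $J$ of indices.
\end{lemma}

\end{document}
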